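# Finding Relevant Variables of Probabilistic Concepts with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary search finds the $r$ relevant variables of a Boolean concept among $n$ candidates with a number of membership queries almost linear in $r$, whatever the distribution of examples. We ask what happens when the relevant variables determine only the probability of the label. We show that $\Theta(r^2\varepsilon^{-2}\log n)$ queries are then necessary and sufficient, for $n\ge r^{1+\Omega(1)}$, to find relevant variables that predict within $\varepsilon$ of the Bayes accuracy. For constant $\varepsilon$, the quadratic cost persists even if every random example is free of noise. Its cause is dependence among the relevant variables. If their total correlation is $\kappa$, the query complexity is $r(1+\kappa)\varepsilon^{-2}\log n$, up to factors polylogarithmic in $r/\varepsilon$. Our first algorithm replaces binary search by traitor tracing. The second measures signed influence on crossovers of two examples and does not need to know $\kappa$. The lower bound hides the variables behind a code.

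## 1 Introduction: Terminology and Strategy

Guijarro, Tarui and Tsukiji [6] studied the discovery of relevant variables as a learning task of its own, with genome analysis as one motivation. Their target is deterministic. A genotype, however, often fixes only the risk of a trait. Even when natural instances have definite labels, an oracle may be unsure about the hybrids that a learner builds from them [1]. We determine how much this uncertainty costs.

Our target is a *probabilistic concept* [7], that is, a function $p:\{0,1\}^n\to[0,1]$. We write $x(A)$ for the value of a variable $x$ in an instance $A$. Two instances are *neighbors* if they differ in one variable.

**Definition 1.** *A variable $x$ is* relevant *if $p(A)\neq p(A')$ for some neighbors $A,A'$ that differ in $x$. The set of relevant variables is denoted by $R$, and $\mathrm{PRel}(r,n)$ is the class of targets with $|R|\le r$.*

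A *random example* is a pair $(A,y)$, where $A$ comes from an unknown distribution $\mathcal D$ and the bit $y$ is 1 with probability $p(A)$. A *membership query* at $A$ returns a fresh bit that is 1 with probability $p(A)$. The best possible accuracy of a predictor is the Bayes accuracy $\alpha^*=\mathrm E\max\{p(A),1-p(A)\}$.

**Definition 2.** *A set $V$ of variables is an $\alpha$-dominator if some Boolean function $h$ of the variables in $V$ satisfies $\mathrm{Prob}\{h(A)=y\}\ge\alpha$.*

The learner must output an $(\alpha^*-\varepsilon)$-dominator $V\subseteq R$. For Boolean $p$ this is the task of [6], which is solved there with $O(r\varepsilon^{-1}\log r+r\log n)$ queries under any distribution. For general $p$, the distribution matters through the following quantity [14].

**Definition 3.** *Let $\mathcal D_R$ be the joint distribution of the relevant variables and $\mu$ the product of its marginals. Their* total correlation *is the divergence $\kappa=\mathrm{KL}(\mathcal D_R\|\mu)$.*

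Logarithms are natural, so $0\le\kappa\le r\log 2$. The irrelevant variables do not enter this definition and may be correlated with anything. Throughout, $2\le r\le n$, $0<\varepsilon\le1/10$ and $0<\delta\le1/2$.

For success probability $2/3$, and for $n/r$ larger than an absolute constant, we prove the following bounds on the number of queries.

| Distribution | Upper bound | Lower bound (Theorem 3) |
|---|---|---|
| arbitrary | $O(r^2\varepsilon^{-2}\log n)$ (Theorem 1) | $\Omega(r^2\varepsilon^{-2}\log\frac nr)$ |
| total correlation at most $\kappa$ | $O(r(1+\kappa)\varepsilon^{-2}\log r\log\frac r\varepsilon\log\frac n\varepsilon)$ (Theorem 2) | $\Omega(r(1+\kappa)\varepsilon^{-2}\log\frac nr)$ |

The logarithmic gap in the second row remains open. Both algorithms take $O(n)$ operations on real numbers per query or example. The lower bounds allow unlimited time and unlimited examples.

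The closest earlier result is by Chen, Jayaram, Levi and Waingarten [5]. They find relevant variables of an $r$-junta *distribution* from $\tilde O(r/\varepsilon^2)\log n$ samples conditioned on subcubes, and show that this is nearly optimal. Rejection sampling from the density proportional to $1+p$ turns their algorithm into one for our problem under the uniform distribution. Theorem 2 extends that bound to every distribution at the price of a factor $1+\kappa$, and Theorem 3 shows that this factor is necessary.

The distribution-free methods of [3, 4, 6] need exact answers. Repeating queries removes noise whose rate is bounded away from $1/2$ [11], but a general $p$ has no such margin. Without queries, exponentially many examples in $r$ are needed even for Boolean targets [2]. We know of no earlier treatment of the distribution-free problem for general $p$.

Our strategy follows [6]: compare the target with a virtual target that sees only the variables found so far, and search further while the two are far apart.

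**Definition 4.** *The* crossover *$A_{V,B}$ is the instance that agrees with $A$ on $V$ and with $B$ elsewhere. Put $d(V)=\mathrm E|p(A)-p(A_{V,B})|$, where $A$ and $B$ are drawn independently from $\mathcal D$.*

**Definition 5.** *The* gap *of a pair $(A,B)$ is $|p(A)-p(B)|$. The pair is a $\gamma$-witness outside of $V$ if $A$ and $B$ agree on $V$ and the gap is at least $\gamma$.*

**Lemma 1.** *If $d(V)\le\varepsilon/2$, then $V$ is an $(\alpha^*-\varepsilon)$-dominator.*

*Proof.* Fix $B$ with $\mathrm E_A|p(A)-p(A_{V,B})|\le\varepsilon/2$, and let $h(A)=1$ exactly when $p(A_{V,B})\ge1/2$. Wherever $h$ differs from the Bayes predictor, $1/2$ lies between $p(A)$ and $p(A_{V,B})$. The accuracy lost there is $|2p(A)-1|\le2|p(A)-p(A_{V,B})|$. ∎

**Lemma 2.** *There is a procedure $\mathrm{Test}(V,\delta)$ that uses $O(\varepsilon^{-1}\log(1/\delta))$ examples and $O(\varepsilon^{-2}\log^2(1/\delta))$ queries, and for which one of the following happens with probability at least $1-\delta$:*

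- *it answers* NEAR, *and $d(V)\le\varepsilon/2$;*
- *it returns an $(\varepsilon/8)$-witness outside of $V$, and $d(V)\ge\varepsilon/64$.*

*Proof.* Let $m=\lceil12\log(4/\delta)\rceil$ and $\tau_j=2^j\varepsilon/4$. At each level $j\ge0$ with $\tau_j\le1$, draw $2^jm$ independent pairs $(A,A_{V,B})$. Estimate the gap of each pair to within $\tau_j/4$, with failure probability at most $\delta/(4^{j+1}m)$. By Hoeffding's inequality this takes $O(\tau_j^{-2}(j+\log(m/\delta)))$ queries per pair. Summing over $j$ gives the stated costs.

Mark a pair if its estimate is at least $3\tau_j/4$. Answer NEAR if fewer than $m/2$ pairs are marked in total, and otherwise return a marked pair.

Let $N^-$ and $N^+$ count the pairs whose true gaps are at least $\tau_j$ and $\tau_j/2$, respectively, where $j$ is the level of the pair. With probability at least $1-\delta/2$ all estimates are accurate. In that case the number of marks lies between $N^-$ and $N^+$, and every marked pair is an $(\varepsilon/8)$-witness.

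For $\Delta\in[0,1]$ we have $\sum_{\tau_j\le\Delta}\tau_j\ge\Delta-\varepsilon/4$ and $\sum_{\tau_j\le2\Delta}\tau_j\le4\Delta$. Since level $j$ has $4m\tau_j/\varepsilon$ pairs,

$$\mathrm EN^-\ge\frac{4m}\varepsilon\Big(d(V)-\frac\varepsilon4\Big),\qquad \mathrm EN^+\le\frac{16m}\varepsilon\, d(V).$$

If $d(V)>\varepsilon/2$, then $\mathrm EN^->m$, and the Chernoff bound gives $\mathrm{Prob}\{N^-<m/2\}\le e^{-m/8}$. If $d(V)<\varepsilon/64$, then $\mathrm EN^+<m/4$, and $\mathrm{Prob}\{N^+\ge m/2\}\le e^{-m/12}$. Both probabilities are at most $\delta/4$. ∎

The difficulty is to turn a witness into variables. For $p=\frac12+\frac\gamma r(x_1+\dots+x_r)$, the all-zero and all-one instances form a $\gamma$-witness, but no neighbors have a gap above $\gamma/r$. Seeing such a gap takes about $r^2/\gamma^2$ repetitions. So $r$ binary searches at this precision would cost about $r^3\gamma^{-2}\log n$ queries. Our algorithms instead let every query give evidence about many variables at once.

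## 2 Tracing Variables from a Weak Witness

This section gives an algorithm for arbitrary distributions whose cost is quadratic in $r$.

The relevant variables jointly decide each answer, much as a coalition of users decides each bit of a pirated copy. Tardos [13] showed how to accuse one member of such a coalition with a fingerprint of length $O(r^2\log n)$. Interactive versions trace the whole coalition within the same order of length [8, 12]. We borrow Tardos's distribution and score, and use a doubling argument to share the cost among the variables found.

**Definition 6.** *Let $(A,B)$ be a $\gamma$-witness, and let $W$ be the set of variables on which $A$ and $B$ differ. Put $t_0=\gamma/(4r)$ and $\theta_0=\arcsin\sqrt{t_0}$. A* tracing query *is made as follows. Choose $\theta$ uniformly from $[\theta_0,\pi/2-\theta_0]$ and put $t=\sin^2\theta$. For each $x\in W$, independently set $\xi_x=1$ with probability $t$ and $\xi_x=0$ otherwise. Query the instance obtained from $A$ by flipping the variables with $\xi_x=1$. If the answer is $y$, the* score *of $x$ is*

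$$\sigma_x=y\cdot\frac{\xi_x-t}{\sqrt{t(1-t)}}.$$

**Lemma 3.** *Every irrelevant $x\in W$ has $\mathrm E\sigma_x=0$, and $\sum_{x\in W}|\mathrm E\sigma_x|\ge\gamma/8$.*

*Proof.* If $x$ is irrelevant, then $\xi_x$ and $y$ are independent given $t$. This proves the first claim.

Let $\Phi(t)=\mathrm E[y\mid t]$. At $t=t_0$, some relevant variable is flipped with probability at most $rt_0=\gamma/4$, so $|\Phi(t_0)-p(A)|\le\gamma/4$. Likewise $|\Phi(1-t_0)-p(B)|\le\gamma/4$.

Differentiating the product measure gives $\Phi'(t)=\sum_x\mathrm E[y(\xi_x-t)\mid t]/(t(1-t))$. Since $dt/d\theta=2\sqrt{t(1-t)}$, we get $d\Phi/d\theta=2\sum_x\mathrm E[\sigma_x\mid\theta]$. The range of $\theta$ has length at most $\pi/2$, so integration yields

$$\gamma/2\le|\Phi(1-t_0)-\Phi(t_0)|\le\pi\Big|\sum_x\mathrm E\sigma_x\Big|.\qquad∎$$

**Lemma 4.** *There is a procedure $\mathrm{Trace}(A,B,\gamma,\delta)$ with the following guarantee. Given a $\gamma$-witness outside of $V$, with probability at least $1-\delta$ it returns a nonempty set $U\subseteq R\setminus V$ after $O(|U|\,r\gamma^{-2}\log(n/\delta))$ queries.*

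*Proof.* For $s=1,2,4,\ldots\le r$, put $\tau=\gamma/(24\sqrt{rs})$ and make $N=\lceil9\tau^{-2}\log(2nr/\delta)\rceil$ tracing queries. Let $U$ consist of the variables whose average score has absolute value at least $\tau/2$. Return $U$ as soon as $|U|\ge s$, and abort if this never happens.

We have $\mathrm E\sigma_x^2\le1$ and $|\sigma_x-\mathrm E\sigma_x|\le2/\sqrt{t_0}\le1/(6\tau)$. By Bernstein's inequality, an average score misses its mean by $\tau/2$ or more with probability at most $2e^{-N\tau^2/9}\le\delta/(nr)$. So with probability at least $1-\delta$ this happens for no variable in any round. Then every $U$ lies in $R\cap W\subseteq R\setminus V$ and contains all $x$ with $|\mathrm E\sigma_x|\ge\tau$.

At most $r$ means are nonzero, and $\sum_{i\le r}1/\sqrt{ri}<2$. By Lemma 3, there is therefore an $i\le r$ such that the $i$-th largest value of $|\mathrm E\sigma_x|$ is at least $\gamma/(16\sqrt{ri})$. In the round with $s\le i<2s$ this exceeds $\tau$, so the procedure stops in that round or earlier.

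The costs of the rounds grow geometrically. Stopping in round $s$ thus costs $O(sr\gamma^{-2}\log(n/\delta))$ queries in all, and $s\le|U|$. ∎

```
Procedure TrcWit
  Input: n, r, ε and δ.
  Output: A set of relevant variables.
  Set V := ∅.
  Do while |V| < r
    Run Test(V, δ/(2r)). If it answers NEAR then leave the loop.
    Let (A, B) be the returned pair.
    Set V := V ∪ Trace(A, B, ε/8, δ/(2r)).
  EndDo
  Output V.
EndProc
```

**Theorem 1.** *Let $p\in\mathrm{PRel}(r,n)$ and let $\mathcal D$ be arbitrary. With probability at least $1-\delta$, TrcWit outputs an $(\alpha^*-\varepsilon)$-dominator $V\subseteq R$ after $O(r\varepsilon^{-1}\log(r/\delta))$ random examples and*

$$O\big(r^2\varepsilon^{-2}\log(n/\delta)+r\varepsilon^{-2}\log^2(r/\delta)\big)$$

*membership queries.*

*Proof.* Until some call fails, every completed pass adds a relevant variable. So at most $2r$ calls are made up to and including the first failure, and with probability at least $1-\delta$ none fails. The procedure then ends with $V=R$, or with $V\subseteq R$ and $d(V)\le\varepsilon/2$. By Lemma 1, $V$ is a dominator in both cases. The sets returned by Trace are disjoint subsets of $R$, so their sizes sum to at most $r$. Lemmas 2 and 4 now give the costs. ∎

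## 3 Measuring Signed Influence on Crossovers

This section gives an algorithm that becomes faster as the relevant variables become less dependent.

Lemma 3 bounds a sum of $r$ signals from below, so each signal may be as small as about $\varepsilon/r$. We now bound a sum of their *squares*. As in [5], the signals are first-order coefficients on random subcubes of all scales. We take the subcubes between two random examples, which lets us work without knowing anything about $\mathcal D$.

**Definition 7.** *For an instance $Z$ and a set $F$ of variables, the* subcube *$(Z,F)$ consists of the instances that agree with $Z$ outside $F$. The* signed influence *of $x\in F$ on $p$ in this subcube is*

$$c_x(Z,F)=\mathrm E\big[(p(Y)-\tfrac12)(2x(Y)-1)\big],$$

*where $Y$ is uniform on the subcube.*

An irrelevant variable has signed influence zero. The next lemma combines a martingale decomposition with the use of Pinsker's inequality and the chain rule in Marton's transportation inequality [9].

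**Lemma 5.** *Let $g:\{0,1\}^W\to[0,1]$ have mean $\bar g$ under the uniform distribution, and let $w=|W|$. Let $Z$ be a random instance whose distribution has divergence $k$ from the uniform one. Put $e_j=\mathrm E\sum_{x\in F_j}c_x(Z,F_j)^2$, where the signed influences are those on $g$, and $F_j$ is a uniformly random $j$-element subset of $W$ independent of $Z$. Then*

$$\mathrm E|g(Z)-\bar g|\le(1+\sqrt{2k})\sqrt H,\qquad\text{where } H=\sum_{j=1}^w\frac{e_j}j .$$

*Proof.* Order $W$ at random as $x_1,\dots,x_w$, and take $F_j=\{x_1,\dots,x_j\}$. Write $c_j=c_{x_j}(Z,F_j)$ and $\zeta_j=2x_j(Z)-1$. Passing from the subcube $(Z,F_j)$ to $(Z,F_{j-1})$ changes the mean of $g$ by $c_j\zeta_j$. Hence $g(Z)-\bar g=\sum_jc_j\zeta_j$. Given $F_j$ and $Z$, the variable $x_j$ is uniform in $F_j$, so $\sum_j\mathrm Ec_j^2=H$.

Reveal first the order, and then $\zeta_w,\dots,\zeta_1$. The value $c_j$ is known before $\zeta_j$ is revealed. Let $b_j$ be the conditional mean of $\zeta_j$ at that moment. A sign with mean $b$ has divergence at least $b^2/2$ from a fair sign, so the chain rule gives $\sum_j\mathrm Eb_j^2\le2k$. By Cauchy–Schwarz, $\mathrm E|\sum_jc_jb_j|\le\sqrt{2kH}$.

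The remainder $\sum_jc_j(\zeta_j-b_j)$ is a sum of martingale differences. Its second moment is $\sum_j\mathrm E[c_j^2(1-b_j^2)]\le H$, so its expected absolute value is at most $\sqrt H$. ∎

Our distribution may be far from uniform even when $\kappa=0$. But where two examples disagree, each is equally likely to hold the 1. This lets us apply Lemma 5 with the total correlation in place of $k$.

**Definition 8.** *A* crossover subcube *$(Z,F)$ outside of $V$ is chosen as follows. Draw $A$ and $B$ independently from $\mathcal D$, and draw $t$ from $[1/(2r),1]$ with density $1/(t\log(2r))$. Put each $x\notin V$ with $x(A)\ne x(B)$ into $F$ independently with probability $t$. Let $Z$ be $A$ or $A_{V,B}$ according to a fair coin.*

**Lemma 6.** *A crossover subcube outside of $V$ satisfies*

$$\mathrm E\sum_{x\in F}c_x(Z,F)^2\ge\frac{d(V)^2}{64(1+\kappa)\log(2r)}.$$

*Proof.* Let $W=\{x\in R\setminus V:x(A)\ne x(B)\}$. Let $S$ consist of $W$ and the values of $A$ and $B$ on $R\setminus W$. Let $k(S)$ be the divergence from uniform of the distribution of $A$ on $W$, given $S$.

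If the relevant parts of $A$ and $B$ were drawn from $\mu\times\mu$, then $A$ would be uniform on $W$ given $S$. The chain rule therefore gives

$$\mathrm E\,k(S)\le\mathrm{KL}(\mathcal D_R\times\mathcal D_R\,\|\,\mu\times\mu)=2\kappa .$$

Fix $S$. The instances $A$ and $A_{V,B}$ agree on $R\setminus W$, and fixing those values turns $p$ into a function $g$ on $\{0,1\}^W$. On $W$ the two instances are complements, so both have divergence $k(S)$. Apply Lemma 5 to each, and let $e_j(S)$ and $H(S)$ be the averages of the two resulting values of $e_j$ and $H$. The triangle inequality and the concavity of the square root give

$$\mathrm E\big[\,|p(A)-p(A_{V,B})|\ \big|\ S\big]\le2\big(1+\sqrt{2k(S)}\big)\sqrt{H(S)} .$$

Averaging over $S$ with Cauchy–Schwarz, we obtain

$$d(V)^2\le4\big(2+4\,\mathrm Ek(S)\big)\,\mathrm EH(S)\le32(1+\kappa)\,\mathrm EH(S).$$

The sum in the lemma depends on $F$ only through $F\cap R=F\cap W$. Given $S$ and $|F\cap W|=j$, this set is a uniform $j$-element subset of $W$, independent of $Z$. For $1\le j\le w=|W|$,

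$$\mathrm{Prob}\{|F\cap W|=j\mid S\}=\frac1{\log(2r)}\int_{1/(2r)}^1\binom wj t^{j-1}(1-t)^{w-j}\,dt\ \ge\ \frac1{2j\log(2r)} .$$

Indeed, the integral over $[0,1]$ equals $1/j$, and the omitted part is at most $(w/(2r))^j/j\le1/(2j)$. Multiplying by $e_j(S)$, summing over $j$ and averaging over $S$ shows that the expectation in the lemma is at least $\mathrm EH(S)/(2\log(2r))$. ∎

The algorithm does not know whether this sum comes from a few large terms or many small ones. It therefore chooses its precision at random. We call one pass of its inner loop a *probe*.

```
Procedure MsrCross
  Input: n, r and ε.
  Output: A set of relevant variables.
  Set V := ∅ and u₀ := ε²/(2²⁰ r³).
  Do while |V| < r
    Run Test(V, 1/(12r)). If it answers NEAR then leave the loop.
    Repeat
      Draw a crossover subcube (Z, F) outside of V.
      Draw u uniformly from [u₀, 1].
      Query ⌈(2/u) log(48n/u₀)⌉ independent uniform instances Y of (Z, F).
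      For each x ∈ F, average (y − 1/2)(2x(Y) − 1) over these Y and their answers y.
      Let U be the set of x ∈ F whose average has absolute value at least (√u)/2.
    Until U ≠ ∅
    Set V := V ∪ U.
  EndDo
  Output V.
EndProc
```

**Theorem 2.** *Let $p\in\mathrm{PRel}(r,n)$, and let its relevant variables have total correlation $\kappa$ under $\mathcal D$. With probability at least $2/3$, MsrCross outputs an $(\alpha^*-\varepsilon)$-dominator $V\subseteq R$ after $O(r(1+\kappa)\varepsilon^{-2}\log r)$ random examples and*

$$O\Big(\frac{r(1+\kappa)}{\varepsilon^2}\,\log r\,\log\frac r\varepsilon\,\log\frac n\varepsilon\Big)$$

*membership queries.*

*Proof.* Say that a test *errs* if the conclusion of Lemma 2 fails. Say that a probe errs if some average misses $c_x(Z,F)$ by $\sqrt u/2$ or more. By Hoeffding's inequality, a probe errs with probability at most $u_0/24$, whatever $Z$, $F$ and $u$ are. If it does not err, then $U\subseteq R\setminus V$, and $U$ contains every $x$ with $c_x(Z,F)^2\ge u$.

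Call a test or probe *live* if none has erred before it. At the start of a live probe, $V\subseteq R$ and $d(V)\ge\varepsilon/64$. By Lemma 6, conditionally on the past,

$$\mathrm E\sum_{x\in F\cap R}c_x(Z,F)^2\ \ge\ G:=\frac{\varepsilon^2}{2^{18}(1+\kappa)\log(2r)}\ \ge\ 2ru_0 .$$

The last step uses $1+\kappa\le2r$ and $\log(2r)\le r$. For $|c|\le1$ we have $\mathrm{Prob}\{u\le c^2\}\ge c^2-u_0$. So the expected number of variables with $c_x(Z,F)^2\ge u$ is at least $G-ru_0\ge G/2$.

Define the *gain* of a probe to be $|U|$ if it does not err, and 0 if it does. Each live probe has conditional expected gain at least $G/4$, while the gains of all live probes sum to at most $r$. The number $L$ of live probes therefore satisfies

$$\mathrm EL\le4r/G\le2/u_0 .$$

Hence some live probe errs with probability at most $(2/u_0)(u_0/24)=1/12$. There are at most $r$ live tests, so some live test errs with probability at most $1/12$. Outside these events every step is live. The procedure then halts almost surely, and its output is correct by Lemma 1.

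A probe uses two examples. Its expected number of queries, given the past, is $O(\log(1/u_0)\log(n/u_0))=O(\log(r/\varepsilon)\log(n/\varepsilon))$. Multiplying by $4r/G$ and adding the costs from Lemma 2 shows that the live steps meet the stated bounds in expectation. By Markov's inequality, each of the two costs exceeds 12 times its expectation with probability at most $1/12$. The total failure probability is at most $1/3$. ∎

For example, suppose that $\mathcal D$ is an unknown product distribution conditioned on an arbitrary event of probability at least $1/1000$, as when only patients with some diagnosis are sampled. Among product distributions, $\mu$ minimizes the divergence of $\mathcal D_R$. So $\kappa\le\log1000<7$, and MsrCross is almost linear in $r$.

## 4 Hiding Variables behind a Code

This section shows that the factor $1+\kappa$ cannot be avoided.

We need a target that changes slowly in each variable and cannot be predicted from a small fraction of them. The linear target of Section 1, known in fingerprinting as the interleaving attack, changes slowly. But on strongly correlated inputs, one variable predicts all the others. We remove this weakness with the coset coding of Ozarow and Wyner [10], and dilute the code with majorities to control the total correlation.

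**Lemma 7.** *Let $k\ge1$, let $b$ be odd, and put $s=kb$. There are a function $g:\{0,1\}^s\to[-1,1]$ and a random pair $(\beta,z)\in\{-1,1\}\times\{0,1\}^s$ such that:*

1. *the distribution of $z$ has divergence at most $k-1$ from the uniform one;*
2. *the values of $g$ at neighbors differ by at most $3200/\sqrt{ks}$;*
3. *$\mathrm E|g(z)-\beta|\le1/8$, and $g(z)=\beta$ always holds if $b=1$;*
4. *$\mathrm E[h(z)\beta]\le1/4$ for every $h:\{0,1\}^s\to[-1,1]$ that depends on at most $s/1600$ bits.*

*Proof.* Let $\rho=\lfloor k/10\rfloor$. A Hamming ball of radius $\rho$ in $\{0,1\}^k$ has at most $2^{0.47k}$ points. Take a maximal linear code with no nonzero word of weight at most $\rho$. By maximality, the balls of radius $\rho$ around its words cover the cube, so its dual $\mathcal C$ has at most $2^{0.47k}$ words. The balls around $\mathcal C$ thus cannot cover the cube, and some $v$ has distance greater than $k/10$ from $\mathcal C$. Since $\mathcal C$ has dual distance greater than $\rho$, any $\rho$ bits of a uniform word of $\mathcal C$, or of $\mathcal C+v$, are uniform.

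Let $\beta$ be a fair sign. Choose $u$ uniformly from $\mathcal C$ if $\beta=1$, and from $\mathcal C+v$ otherwise. Divide $z$ into $k$ blocks of $b$ bits. Given $u$, choose the blocks independently, with block $i$ uniform among the strings whose majority is $u_i$. The divergence of $z$ from uniform equals that of $u$. As $u$ is uniform on at least two words, this is at most $(k-1)\log2$, which proves (1).

Let $w_i$ be the number of ones minus the number of zeros in block $i$. Let $\varphi_i$ be $\frac12+80w_i/\sqrt b$, truncated to $[0,1]$. Define

$$g(z)=\max\Big\{-1,\ 1-\frac{20}k\min_{c\in\mathcal C}\|\varphi-c\|_1\Big\}.$$

Flipping one bit changes one $\varphi_i$ by at most $160/\sqrt b$, which proves (2).

For both values of $\beta$, the triangle inequality gives $|g(z)-\beta|\le\frac{20}k\|\varphi-u\|_1$. Always $|\varphi_i-u_i|\le1/2$, and $\varphi_i=u_i$ unless $|w_i|<\sqrt b/160$. This exception is impossible for $b=1$. In general, $|w_i|$ is distributed as in a uniform block. There $w_i$ is odd and takes each value with probability at most $1/\sqrt b$. An interval $(-a,a)$ contains at most $2a$ odd integers, so the exception has probability at most $1/80$. Hence $\mathrm E\|\varphi-u\|_1\le k/160$, which proves (3).

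For (4), let $h$ read the set $J_i$ of bits in block $i$. Let $\eta_i$ be the total variation distance between the distributions of these bits under $u_i=0$ and under $u_i=1$. In terms of the $\pm1$-valued majority of a uniform block,

$$\eta_i=\mathrm E\big|\mathrm E[\mathrm{Maj}\mid \text{bits in }J_i]\big|\le\Big(\sum_{\emptyset\ne S\subseteq J_i}\widehat{\mathrm{Maj}}(S)^2\Big)^{1/2}\le\sqrt{|J_i|/b}.$$

The last step uses Parseval's identity and symmetry: a random set of $|J_i|$ bits contains a given nonempty $S$ with probability at most $|J_i|/b$.

Two distributions at distance $\eta_i$ share a mixture component of weight $1-\eta_i$. So the bits read by $h$ can be generated while looking at $u_i$ only for $i$ in a random set $I$, where $I$ is independent of $(\beta,u)$ and $\mathrm{Prob}\{i\in I\}=\eta_i$. By Cauchy–Schwarz,

$$\mathrm E|I|\le\Big(k\sum_i|J_i|/b\Big)^{1/2}\le k/40 .$$

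Thus $|I|>\rho$ with probability at most $1/4$. Given any $I$ with $|I|\le\rho$, the bits read are independent of $\beta$. This proves (4). ∎

We turn $g$ into a probability by putting

$$\lambda=\arcsin(10\varepsilon),\qquad q(z)=\tfrac12\big(1+\sin(\lambda g(z))\big).$$

The sine keeps neighbors hard to distinguish even where $q$ approaches 0 or 1.

**Lemma 8.** *Draw $z$ as in Lemma 7 and label it 1 with probability $q(z)$.*

1. *A predictor that uses at most $s/1600$ bits of $z$ and independent randomness falls short of the Bayes accuracy by more than $\varepsilon$.*
2. *Let $z,z'$ be any neighbors and $\bar q=(q(z)+q(z'))/2$. A bit with mean $q(z)$ has $\chi^2$-divergence at most $\eta$ from a bit with mean $\bar q$, where $\eta=(1600\lambda)^2/(ks)=O(\varepsilon^2/(ks))$.*

*Proof.* Write $q=\frac12+5\varepsilon\psi$, where $\psi=\sin(\lambda g)/\sin\lambda$. Since $\lambda/\sin\lambda\le2$, Lemma 7(3) gives $\mathrm E|\psi-\beta|\le1/4$. A $\pm1$-valued predictor $h$ has accuracy $\frac12+5\varepsilon\,\mathrm E[h\psi]$. The Bayes predictor has $\mathrm E[h\psi]=\mathrm E|\psi|\ge3/4$. A predictor as in (1) has $\mathrm E[h\psi]\le1/2$, by Lemma 7(4). The accuracies differ by at least $5\varepsilon/4$.

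For (2), write $\lambda g(z)=a+\Delta$ and $\lambda g(z')=a-\Delta$. If $\cos a=0$, then $q(z)=\bar q$ and the divergence is zero. Otherwise it equals

$$\frac{(q(z)-\bar q)^2}{\bar q(1-\bar q)}=\frac{\cos^2a\,\sin^2\Delta}{1-\sin^2a\,\cos^2\Delta}\le\Delta^2,$$

and $\Delta^2\le\eta$ by Lemma 7(2). ∎

The resulting lower bound also covers learners that may output many irrelevant variables, unless they draw exponentially many examples.

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ for which the following holds. Let $0\le\kappa_0\le r$, $K\ge r$ and $n\ge c_1K$. Consider an algorithm that asks at most $T$ membership queries. Suppose that it has one of the following guarantees for all $p\in\mathrm{PRel}(r,n)$ and all $\mathcal D$ with $\kappa\le\kappa_0$.*

- *(a) Given $\mathcal D$ and any number of examples, it outputs an $(\alpha^*-\varepsilon)$-dominator contained in $R$ with probability at least $2/3$.*
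- *(b) Given at most $2^{r/4-1}$ examples, it outputs an $(\alpha^*-\varepsilon)$-dominator of at most $K$ variables with probability at least $2/3$.*

*Then*

$$T\ge c_0\,\frac{r(1+\kappa_0)}{\varepsilon^2}\,\log\frac nK .$$

*For $\kappa_0=r$ and $\varepsilon=1/10$, this remains true if the guarantee is required only when $\alpha^*=1$.*

*Proof.* We may assume that, whatever answers it receives, the algorithm asks at most $T$ queries and outputs a set $V$ of at most $K$ variables. A run that does not halt counts as giving the empty set.

**The targets.** Put $r'=\lfloor r/2\rfloor$ and $k=\min\{1+\lfloor\kappa_0\rfloor,r'\}$. Let $b$ be the largest odd integer not exceeding $r'/k$, and let $s=kb$. Then $r'/3\le s\le r'$ and $ks=\Omega(r(1+\kappa_0))$.

Reserve $\lceil r/2\rceil$ *address* variables, and write $a(A)$ for their values in $A$. From the other variables form $s$ disjoint groups $X_1,\dots,X_s$ of equal size $m$, with $sm\ge n/2$. Choose a *hidden* variable $\ell_j$ uniformly and independently from each $X_j$. Write $\ell(A)\in\{0,1\}^s$ for the values of the hidden variables.

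In case (a), let $p(A)=q(\ell(A))$. The distribution $\mathcal D$ draws $z$ as in Lemma 7, copies $z_j$ to all of $X_j$, and sets the remaining variables to 0. Neither $\mathcal D$ nor the labeled examples depend on $\ell$.

In case (b), choose a uniformly random function $M$ from addresses to $\{0,1\}^s$, and let $p(A)=q(\ell(A)\oplus M(a(A)))$. The distribution $\mathcal D$ draws $z$, independently draws all nonhidden variables uniformly, and sets $\ell(A)=z\oplus M(a(A))$.

In both cases $p\in\mathrm{PRel}(r,n)$. The total correlation is at most the divergence of $\mathcal D_R$ from uniform, and this is at most $k-1\le\kappa_0$ by Lemma 7(1). By Lemma 8(1), every successful output contains more than $s/1600$ hidden variables. If $\kappa_0=r$ and $\varepsilon=1/10$, then $b=1$ and $\lambda=\pi/2$, so $\alpha^*=1$.

**The examples.** We describe the experiment by random data $\omega$, independent of $\ell$, that determine the examples and the algorithm's coins and have the following property:

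> (∗) Given $\omega$, the target has the form $p(Y)=q(z(Y))$, where the $j$-th bit of $z(Y)$ depends on $\ell$ only through $\ell_j$.

In case (a), let $\omega$ consist of the examples and the coins.

In case (b), draw all examples in advance. Two of them share an address with probability at most $1/8$. Condition on this not happening, so that the algorithm still succeeds with probability at least $1/2$. The conditioned experiment can be generated as follows. Choose uniform instances $A^i$ with distinct addresses, independent copies $z^i$ of $z$, and labels with means $q(z^i)$. Choose $M$ uniformly on the unused addresses. Let $\omega$ consist of these choices and the coins. Then choose $\ell$, and complete $M$ by $M(a(A^i))=\ell(A^i)\oplus z^i$. A query $Y$ at the address of $A^i$ has $z(Y)=\ell(Y)\oplus\ell(A^i)\oplus z^i$, and any other query has $z(Y)=\ell(Y)\oplus M(a(Y))$. So (∗) holds.

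**The queries.** Let $P$ be the joint distribution of $\omega$, $\ell$ and the answers. Let $E_j$ be the event that $\ell_j\in V$ and $|V\cap X_j|\le3200K/s$. Fewer than $s/3200$ groups can violate the second condition, so a successful run satisfies $E_j$ for more than $s/3200$ indices. We can therefore fix $j$ with $P(E_j)\ge1/6400$.

Let $Q$ be the experiment in which each query is instead answered with mean $\bar q$, the average of $q$ over the two values of the $j$-th bit of $z(Y)$. By (∗), the output is independent of $\ell_j$ under $Q$. Hence

$$Q(E_j)\le\frac{3200K}{sm}\le\frac{6400K}n .$$

By Lemma 8(2), each answer multiplies the second moment under $Q$ of the likelihood ratio $dP/dQ$ by at most $1+\eta$. Cauchy–Schwarz thus gives, for every event $E$,

$$P(E)^2\le(1+\eta)^T\,Q(E).\tag{1}$$

Taking $E=E_j$, we get $\eta T\ge\log\big(n/(6400^3K)\big)$. For $c_1=6400^6$, the right side is at least $\frac12\log(n/K)$. Since $\eta=O\big(\varepsilon^2/(r(1+\kappa_0))\big)$, the theorem follows. ∎

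For Boolean targets, each additional variable is charged its own $\log n$ queries in [6]. Here the first variable can already cost as much as all of them. Suppose that an algorithm merely names one relevant variable of the targets in case (a), with probability $2/3$. For some $j$, the event that it names $\ell_j$ has probability at least $2/(3s)$ under $P$, and at most $1/m$ under the corresponding $Q$. Inequality (1) then gives $\eta T\ge\log(n/r^3)$. So for $n\ge r^4$, naming a single relevant variable takes $\Omega(r^2\varepsilon^{-2}\log n)$ queries, even when the empty set is promised not to be an $(\alpha^*-\varepsilon)$-dominator. Up to a constant factor, TrcWit finds a whole dominator with the same number.
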